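# The Price of Continuity in Safe Adaptive Control via Barrier States

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how close to optimal a safe adaptive controller can be if its trajectory depends continuously on the unknown parameters and converges to the origin uniformly in them. The setting is a fully actuated system with $n$ states and $p$ unknown parameters, one spherical obstacle, a known initial state $x_0$, and a quadratic penalty on the barrier state. The obstacle-free optimal closed loop is assumed contracting and the parameters identifiable near $x_0$. A switching controller can then make the regret arbitrarily small, but a continuous controller in general cannot. For planar linear systems, the minimax regret is $(\kappa+o(1))\log|x_0|$, where $\kappa$ is given by a variational formula. For $n\ge3$ and $x_0$ outside a fixed ball, it is at most $C(1+p/n)$, and explicit nonlinear systems show that the order $p/n$ is sharp. As the obstacle radius and the barrier gain tend to zero, the regret vanishes if $p\le n-2$, but has an explicit positive limit for a linear system with $p=n-1$.

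## 1. Introduction

A controller that works near obstacles must often learn its model while it moves. Barrier states (BaS), developed by Almubarak et al. (2023), turn the constraint into boundedness of an additional coordinate, and Al-Sunni et al. (2025) combine them with parameter adaptation. Satharasi et al. (2026) penalize the BaS in an infinite-horizon cost and couple an actor–critic scheme with integral concurrent learning (ICL). Their aim is a policy that is safe and near-optimal for every parameter in a ball. Their guarantee is local, and it leaves open how small the optimality gap can be when the trajectory must pass the obstacle.

Obstacles are known to prevent global stabilization by continuous feedback (Koditschek and Rimon, 1990; Sontag, 1999), a difficulty that hybrid feedback removes (Sanfelice et al., 2006). Related obstructions for control barrier functions are given by de Sa and Ames (2026). However, these results are qualitative and concern sets of initial states. From one known initial state, safe continuous controllers exist for the fully actuated systems considered here.

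Regret lower bounds in safe learning, such as that of Saligrama (2026), rest on a shortage of information. They do not apply when the parameters can be identified exactly at negligible cost. Switching is known to overcome several limitations of continuous tuning (Hespanha et al., 2003), but the cost of continuous tuning near an obstacle does not seem to have been determined.

The closest observation is due to Tang and Hauser (2018). They show numerically that continuous approximators fail where the solution of a parametric optimal control problem changes homotopy class. Parametrized and efficient topological complexity (Cohen et al., 2021; Błaszczyk and Carrasquel, 2018) count the continuous rules that a planner needs, rather than the excess cost of a single rule. In topology, Calder and Siegel (1980) and Siegel and Williams (1984) bound the lengths of the tracks of a homotopy in terms of the dimension of its domain. Lemmas 6 and 7 below are versions of their phenomenon, and no novelty is claimed for it.

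This paper makes three contributions, under the assumptions of Section 2. First, it finds the exact logarithmic growth rate of the minimax regret for planar linear systems (Theorem 1), and a logarithmic lower bound for single-input systems (Corollary 1). Second, it shows that for $n\ge3$ this growth disappears and the worst case over systems is governed by $p/n$ (Theorem 2). Third, it identifies $p=n-1$ as the number of parameters at which a vanishingly small obstacle can cause a fixed loss (Theorem 3). The lower bounds do not depend on the architecture, the gains, or the speed of learning.

## 2. Problem Formulation

Consider the system
$$\dot x=b_\theta(x)+u,\qquad b_\theta(x):=Y(x)\theta+f(x),\qquad x(0)=x_0,\tag{1}$$
where $x,u\in\mathbb R^n$, $n\ge2$, and $\theta\in\Theta:=\{\theta\in\mathbb R^p:|\theta|\le\bar\theta\}$ is unknown, with $\bar\theta>0$. The known functions $Y$ and $f$ are locally Lipschitz and vanish at the origin.

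The obstacle, barrier and weights have the form used in the simulation study of Satharasi et al. (2026). For $0<d<|c|$ and $K>0$, let
$$h(x):=|x-c|^2-d^2,\qquad \mathcal S:=\{h>0\},\qquad z(x):=\frac K{h(x)}-\beta_0,\qquad\beta_0:=\frac K{h(0)}.\tag{2}$$
A *path* is a locally absolutely continuous curve in $\mathcal S$. It determines the input $u=\dot x-b_\theta(x)$ and has cost
$$J_\theta(x):=\int\big(|x|^2+z(x)^2+|u|^2\big)\,dt.\tag{3}$$
Let $V^*_\theta$ be the infimum of (3) over paths on $[0,\infty)$ that start at $x_0\in\mathcal S$. The *regret* of such a path is $\varrho_\theta(x):=J_\theta(x)-V^*_\theta$.

**Assumption 1.** For each $\theta$, the obstacle-free Hamilton–Jacobi–Bellman equation $|x|^2+\nabla V^0_\theta\cdot b_\theta-\frac14|\nabla V^0_\theta|^2=0$ has a $C^1$ solution with $V^0_\theta(0)=0$. The closed-loop field $F_\theta:=b_\theta-\frac12\nabla V^0_\theta$ is locally Lipschitz in $(x,\theta)$. There are $L\ge1$ and symmetric matrices $I\preceq P_\theta\preceq LI$, continuous in $\theta$, such that for all $x,y$,
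$$|F_\theta(x)|\le L|x|,\qquad (x-y)^\top P_\theta\big(F_\theta(x)-F_\theta(y)\big)\le-|x-y|^2.\tag{4}$$

**Assumption 2.** If $Y(x)\theta'=0$ for all $x$ in some neighborhood of $x_0$, then $\theta'=0$.

**Remark 1.** Call (1) *linear* if $b_\theta(x)=A(\theta)x$ with $A$ affine and injective. Linear systems satisfy both assumptions. Indeed, let $\Pi_\theta\succ0$ solve $A^\top\Pi+\Pi A-\Pi^2+I=0$. Then $F_\theta(x)=H_\theta x$ with $H_\theta=A(\theta)-\Pi_\theta$, and $H^\top\Pi+\Pi H\preceq-I$. A large multiple of $\Pi_\theta$ serves as $P_\theta$. Injectivity gives Assumption 2.

**Definition 1.** A *plan* is a family of paths $X_\theta:[0,\infty)\to\mathcal S$, $\theta\in\Theta$, that is jointly continuous in $(\theta,t)$, starts at $x_0$, and tends to $0$ uniformly in $\theta$. A causal controller without access to $\theta$ is *admissible* if its closed-loop trajectories form a plan.

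Joint continuity is automatic for controllers that are piecewise continuous in time and locally Lipschitz in the plant state and a finite-dimensional internal state. The objective is to determine
$$\mathcal R(x_0):=\inf_{\text{admissible controllers}}\ \sup_{\theta\in\Theta}\ \varrho_\theta(X_\theta).\tag{5}$$

## 3. Safety-Embedded Cost

The *free trajectory* $y=y_\theta$ solves $\dot y=F_\theta(y)$, $y(0)=x_0$. For a path $x$, define the correction, its energy, and the *action* by
$$v:=\dot x-F_\theta(x),\qquad E:=\int|v|^2dt,\qquad \mathcal A_\theta(x):=E+\int z(x)^2dt.\tag{6}$$

**Lemma 1.** Under Assumption 1, every path on $[0,\infty)$ from $x_0$ satisfies $J_\theta(x)=V^0_\theta(x_0)+\mathcal A_\theta(x)$ and
$$|x(t)-y(t)|^2+\int_0^t|x-y|^2\le L^2E\qquad\forall t\ge0.\tag{7}$$
On closed loops, $J_\theta=\mathcal A_\theta$.

**Proof.** With $\tilde x=x-y$, (4) gives
$$\tfrac d{dt}\,\tilde x^\top P_\theta\tilde x\le-2|\tilde x|^2+2L|\tilde x||v|\le-|\tilde x|^2+L^2|v|^2.$$
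This proves (7). The same inequality with $y$ replaced by $0$ shows that $x\to0$ when $E<\infty$.

If $J_\theta(x)<\infty$, then $\liminf|x|=0$. Each crossing of a shell $\varepsilon\le|x|\le2\varepsilon$ has cost bounded below by a positive constant, because $|\dot x|\le C_\varepsilon(|x|^2+|u|^2)$ there. Hence again $x\to0$. The two identities follow by integrating $\frac d{dt}V^0_\theta(x)=|v|^2-|x|^2-|u|^2$. $\square$

Thus $\varrho_\theta=\mathcal A_\theta-\mathcal A^*_\theta$, where $\mathcal A^*_\theta\ge0$ is the infimal action. Unless stated otherwise, $C$ denotes positive constants that depend only on $L,|c|,d,K$.

**Connectors.** The BaS vanishes on the sphere $\mathcal Z:=\{|x-c|=|c|\}$, which contains the origin. Motion on $\mathcal Z$ with angular speed at most one has action at most $C$ per unit time. A *radial connector* is the constant-speed segment, traversed in unit time in either direction, between $x_1\in\mathcal S$ and its projection from $c$ onto $\mathcal Z$. Since $z$ is monotone in $|x-c|$, its action is at most $C(1+|x_1|^2+z(x_1)^2)$.

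**Shadows.** Let $\delta:=(|c|-d)/3$. Fix a smooth function $\chi$ with values in $[0,1]$, equal to $0$ on $[0,\delta]$ and to $1$ on $[2\delta,\infty)$. The *shadow* of a path $x$ is $\nu(x(\cdot))$, where
$$\nu(x):=\frac{\chi(|x|)x-c}{|\chi(|x|)x-c|}\in\mathbb S^{n-1}.$$
On $\mathcal S$ we have $\|D\nu(x)\|\le C/(1+|x|)$. The shadow is therefore stationary while $|x|\le\delta$, and its speed is otherwise at most $C(1+|v|)$.

**Arrival time.** Let $r:=4|c|$ and suppose $|x_0|\ge\sqrt L\,r$. Define $T=T_\theta$ by $y(T)^\top P_\theta y(T)=Lr^2$. By (4), $T_\theta$ is unique and continuous in $\theta$, and
$$|y(t)|\ge re^{(T-t)/L}\quad(t\le T),\qquad |y(t)|\le\sqrt L\,re^{-(t-T)/L}\quad(t\ge T).\tag{8}$$

**Lemma 2.** Let Assumption 1 hold, let $|x_0|\ge\sqrt L\,r$, and let $x$ be a path on $[0,\infty)$ from $x_0$ with finite cost. Put $s:=L\log(2+2L\sqrt E/r)$ and $t_0:=(T-s)^+$. Then:

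- (a) $|x-y|\le|y|/2$ on $[0,t_0]$.
- (b) $\int_0^Tz(x)^2dt\ge\beta_0^2T-C\log(2+E)$.
- (c) $|\mathcal A^*_\theta-\beta_0^2T|\le C$ and $E\le2\varrho_\theta(x)+C$.
- (d) For every $t_1\ge0$, the shadow of $x|_{[t_1,\infty)}$ has length at most $C\big(1+E+(T-t_1)^+\big)$.

**Proof.** Parts (a) and (b) are trivial if $t_0=0$. Otherwise, (8) gives $|y(t)|\ge(2r+2L\sqrt E)e^{(t_0-t)/L}$ on $[0,t_0]$. With (7), this yields (a) and $|x(t)|\ge re^{(t_0-t)/L}$. Since $|z^2-\beta_0^2|\le C|x|^{-2}$ for $|x|\ge r$, we obtain $\int_0^{t_0}z^2\ge\beta_0^2t_0-C$, which gives (b).

Following $y$ until time $T$, then a radial connector, and then an arc of $\mathcal Z$ to the origin shows that $\mathcal A_\theta^*\le\beta_0^2T+C$. By (b), $\mathcal A_\theta(x)\ge\beta_0^2T+E/2-C$. These two bounds give (c).

For $t\ge T+C$ we have $|y|\le\delta/2$. By (7), the set of such times at which $|x|>\delta$ has measure at most $4L^2E/\delta^2$. Integrating the speed bound $C(1+|v|)\le C(2+|v|^2)$ over $\{t\ge t_1:|x|>\delta\}$ gives (d). $\square$

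## 4. Parameter Estimator Design

This section shows that identification contributes nothing to (5). The estimator uses the integral regression of ICL (Parikh et al., 2019) and a finite-time inversion in the manner of Adetola and Guay (2008).

**Lemma 3.** Under Assumptions 1 and 2,
$$\mathcal R(x_0)=\inf_{\text{plans }X}\ \sup_{\theta\in\Theta}\varrho_\theta(X_\theta).$$
The infimum is approached by finite-dimensional controllers that are piecewise continuous in time and locally Lipschitz in all states.

**Proof.** The inequality "$\ge$" holds by definition. For the converse, take a plan with finite worst-case regret. Its costs are uniformly bounded, since one fixed polygonal path bounds $V^*_\theta$ on $\Theta$.

*Regularization.* At a common late time, replace the tails by unit-time segments to the origin. This adds arbitrarily little cost. Next, interpolate linearly on a uniform time grid, and let $\mathsf E$ denote averaging over its cells. The interpolant $X'$ has input
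$$\mathsf Eu+\big(\mathsf Eb_\theta(X)-b_\theta(X')\big).$$
The operator $\mathsf E$ does not increase the $L^2$ norm. As the mesh shrinks, the bracket and $X'-X$ tend to zero uniformly in $(\theta,t)$. So $X'$ is safe and its cost exceeds that of $X$ by arbitrarily little. With the grid fixed, approximate the interior nodes by Lipschitz functions of $\theta$, and call the result $X$ again.

*Identification.* Fix a small $\tau>0$. By Assumption 2, there are $p$ points within distance $\tau^2$ of $x_0$ whose matrices $Y$ have trivial common kernel. Let $\eta:[0,\tau]\to\mathcal S$ be a constant-speed closed polygon from $x_0$ through these points. Apply $u=\dot\eta-\gamma(x-\eta)$ with a large gain $\gamma$. If $M$ bounds $|b_\theta|$ near $x_0$, then $|x-\eta|\le M/\gamma$. This phase therefore costs $O(\tau)$, uniformly in $\theta$ and $\gamma$.

The controller integrates
$$\mathcal Y(t)=\int_0^tY(x),\quad \mathcal G(t)=\int_0^t(f(x)+u),\quad \Sigma=\int_0^\tau\mathcal Y^\top\mathcal Y,\quad \sigma=\int_0^\tau\mathcal Y^\top(x-x_0-\mathcal G).$$
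By (1), $\sigma=\Sigma\theta$. A vector in $\ker\Sigma$ is annihilated by $Y(x(t))$ for all $t\le\tau$, so it is zero when $\gamma$ is large. By compactness, $\det\Sigma\ge d_0>0$ for all $\theta$. Let $\hat\theta$ be the nearest point of $\Theta$ to $\operatorname{adj}(\Sigma)\sigma/\max(\det\Sigma,d_0)$. This is a locally Lipschitz function of $(\Sigma,\sigma)$, and $\hat\theta=\theta$.

*Tracking.* For $t\ge\tau$, apply
$$u=\dot X_{\hat\theta}(t-\tau)-b_{\hat\theta}(x)-\big(x-X_{\hat\theta}(t-\tau)\big).$$
Then $x(t)=X_\theta(t-\tau)+e^{\tau-t}(x(\tau)-x_0)$, with $|x(\tau)-x_0|\le M/\gamma$. For large $\gamma$ the controller is admissible. Letting $\gamma\to\infty$ and then $\tau\to0$, its cost converges uniformly to $J_\theta(X_\theta)$. $\square$

**Remark 2.** Without continuity, the infimum in (5) is zero. By (7), paths with regret at most one stay in a fixed ball, on which $\|Y(x)\|\le C'|x|$. Changing $\theta$ to $\theta'$ multiplies their cost by at most $(1+C'|\theta-\theta'|)^2$. Hence some finite list of polygonal paths contains an $\varepsilon$-optimal path for every $\theta$. The controller can use $\hat\theta$ to select one of them at time $\tau$.

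## 5. Control Design

By Lemma 3, it suffices to design plans.

### 5.1 Planar Linear Systems

Let $n=2$, let (1) be linear, and put $N:=\log|x_0|$, with $|x_0|\ge\sqrt L\,r$. In all planar statements, constants may depend on the system but not on $\theta$ or $x_0$. Write $\Delta\varphi$ for the signed angle that a path sweeps around $c$.

Let $\lambda:=-\frac12\operatorname{tr}H_\theta$. If the eigenvalues of $H_\theta$ are not real, write them as $-\lambda\pm i\omega$, with $\omega>0$ for counterclockwise rotation and $\omega<0$ for clockwise rotation. If they are real, put $\omega=0$. Define
$$w(\theta):=\frac\omega\lambda,\qquad \mu_\pm(\theta):=\inf\left\{\frac{J_\theta(\ell)}{|\Delta\varphi(\ell)|}:\ \ell\text{ a closed loop in }\mathcal S,\ \pm\Delta\varphi(\ell)>0\right\}.$$
Thus $w$ is the ratio of rotation to decay, and $\mu_\pm$ are the least costs per radian of circling the obstacle, minimal average actions in the spirit of Mather (1991). Put $m_\theta(a):=\max\{\mu_+(\theta)a,\,-\mu_-(\theta)a\}$ and
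$$\kappa:=\max_{\theta,\theta'\in\Theta}\ \frac{w(\theta')-w(\theta)}{\mu_+(\theta)^{-1}+\mu_-(\theta')^{-1}}.\tag{9}$$

**Lemma 4.** The functions $w$ and $\mu_\pm$ are continuous, $0<\mu_\pm<\infty$, and $\Delta\varphi(y|_{[0,T]})=w(\theta)N+O(1)$.

**Proof.** The number $|\omega|$ is continuous, and the sense of rotation can change only where $\omega=0$. So $w$ is continuous.

A loop and its shadow sweep the same angle. Where $|x|>\delta$, the speed of the shadow is at most $C(|x|+|u|)\le C'(|x|^2+|u|^2)$. Hence $\mu_\pm\ge1/C'$, and the circle $\mathcal Z$ shows finiteness. Continuity follows from $J_{\theta'}(\ell)\le(1+\|A(\theta)-A(\theta')\|)^2J_\theta(\ell)$.

Since $|y|\ge r$ on $[0,T]$, the angles that $y$ sweeps around $c$ and around $0$ differ by at most $\pi$. If $\omega=0$, then $y$ cannot cross an eigenline, and the angle is bounded. If $\omega\ne0$, then $y$ turns monotonically by $\pi$ in each interval of length $\pi/|\omega|$, so the angle is $\omega T+O(1)$. Moreover,
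$$e^{Ht}=e^{-\lambda t}\Big[\cos(\omega t)I+\frac{\sin\omega t}{\omega}(H+\lambda I)\Big].$$
The bracket is a $2\times2$ matrix of determinant one, so it and its inverse both have norm at most $1+C/|\omega|$. Hence $|\lambda T-N|\le C+\log(1+C/|\omega|)$. Multiplying by $|\omega|/\lambda$ gives $|\omega T-wN|\le C$, uniformly as $\omega\to0$. $\square$

The next plan gives all parameters the same total angle. It interpolates between repeated loops by changing the number of laps made on each, an idea that goes back to Bangert (1980).

**Lemma 5.** For every $\varepsilon>0$, there is a plan with worst-case regret at most $(1+\varepsilon)\kappa N+C_\varepsilon$.

**Proof.** Let $\bar w:=\min_\Theta(w+\kappa/\mu_+)$. By (9), also $\bar w\ge\max_\Theta(w-\kappa/\mu_-)$. Therefore $m_\theta(\bar w-w(\theta))\le\kappa$ for all $\theta$. We may assume $N\ge0$, since a single path serves all $\theta$ at bounded cost when $|x_0|$ is bounded.

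By Lemma 4 and compactness, there are a finite partition of unity $\{\chi_j\}$ on $\Theta$ and loops $\ell_j^\pm$ such that
$$\pm\Delta\varphi(\ell_j^\pm)>0,\qquad J_\theta(\ell_j^\pm)\le(1+\varepsilon)\mu_\pm(\theta)|\Delta\varphi(\ell_j^\pm)|\quad\text{on }\operatorname{supp}\chi_j.$$
Enumerate the pairs $(j,\pm)$ by $i=1,\dots,M$. Extend each loop $\ell_i$ periodically. A fixed lift of its polar angle has the form $\omega_it+O(1)$, where $\pm\omega_i>0$. Define
$$\Psi_0:=w(\theta)N,\qquad \Psi_i:=\Psi_{i-1}\pm\chi_j(\theta)\big(\pm(\bar w-w(\theta))\big)^+N.$$
Then $\Psi_M=\bar wN$ for every $\theta$.

Lift the polar angle of $x_0$ to $[0,2\pi)$. The plan follows $y$ on $[0,T]$, then each $\ell_i$ on the interval $[\Psi_{i-1}/\omega_i,\Psi_i/\omega_i]$, and finally rests at the origin. The angle of the origin is lifted to a fixed value within $\pi$ of $\bar wN$.

Join consecutive pieces by radial connectors and the arc of $\mathcal Z$ that closes the gap between their lifted angles. These gaps are continuous in $\theta$ and, by Lemma 4, bounded by $C_\varepsilon$. The result is a plan with action at most
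$$\beta_0^2T+(1+\varepsilon)\,m_\theta(\bar w-w(\theta))N+C_\varepsilon,$$
where $C_\varepsilon$ also absorbs the incomplete laps. Lemma 2(c) completes the proof. $\square$

### 5.2 Dimension at Least Three

**Lemma 6.** Let $n\ge3$, $k:=\lfloor p/(n-2)\rfloor$, $o\in\mathbb S^{n-1}$, and let $\alpha:\Theta\to\mathbb S^{n-1}$ be continuous. There is a jointly continuous family of curves $\sigma_\theta:[0,4\pi k+10]\to\mathbb S^{n-1}$ from $\alpha(\theta)$ to $o$ with speed at most one.

**Proof.** Choose $M$ so that consecutive points $\alpha((1-j/M)\theta)$, $0\le j\le M$, are within $1/10$ for all $\theta$. Approximate these points within $1/10$ by smooth maps $G_j:\mathbb R^p\to\mathbb R^n$, with $G_M$ constant. For constant vectors $|\eta_j|<1/10$, the polygon with vertices $G_j(\theta)+\eta_j$ avoids the origin. Its radial projection is a chain of $M$ great-circle arcs.

Fix a unit vector $q$, and let $Q$ be the orthogonal projection onto $q^\perp$. For $k+1$ edges $j$ with no common vertices, consider the equations
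$$Q\big[(1-s_j)(G_{j-1}(\theta)+\eta_{j-1})+s_j(G_j(\theta)+\eta_j)\big]=0.$$
Their derivative with respect to $\eta$ is onto. By the parametric transversality theorem, for almost every $\eta$ zero is a regular value in the remaining variables $(\theta,(s_j))$. There are $p+k+1$ such variables and $(k+1)(n-1)>p+k+1$ equations, so there is no solution.

Choose $\eta$ with this property for all such sets of edges. Counting even and odd edges separately, at most $2k$ arcs contain $q$ for each $\theta$. By compactness, there is $\varepsilon>0$ such that for each $\theta$ at most $2k$ arcs come within $\varepsilon$ of $q$.

In stereographic coordinates that send $q$ to $0$ and $-q$ to $\infty$, let $\Phi_t$ be multiplication by $e^t$. Its derivative on the sphere tends to zero uniformly outside the $\varepsilon$-neighborhood of $q$. Fix $t$ so large that the arcs avoiding this neighborhood have images of total length at most one. Since $\Phi_t$ maps circles injectively to circles, each other arc has an image of length at most $2\pi$.

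Concatenate four curves:

1. the short arc from $\alpha(\theta)$ to the first vertex of the chain;
2. the flow line of this vertex under $\Phi_{t'}$, $0\le t'\le t$, which lies on a meridian;
3. the image of the chain under $\Phi_t$;
4. a fixed shortest arc to $o$.

The total length is at most $1+\pi+(4\pi k+1)+\pi$. Parametrize the concatenation on $[0,1]$, so that the speed is jointly continuous on each piece. Reparametrize by the sum of this parameter and the arc length, and wait at $o$ for the remaining time. $\square$

## 6. Regret Analysis

### 6.1 Planar Linear Systems

**Theorem 1.** Let $n=2$ and let (1) be linear. Then
$$\mathcal R(x_0)=(\kappa+o(1))\log|x_0|\qquad\text{as }|x_0|\to\infty,$$
with $\kappa$ given by (9). The constant $\kappa$ is positive if and only if $w$ is not constant on $\Theta$. If $w$ is constant, then $\mathcal R(x_0)=O(1)$.

**Proof.** The upper bounds follow from Lemmas 3 and 5, and the criterion for $\kappa>0$ follows from Lemma 4.

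For the lower bound, let $X$ be a plan. By uniform convergence, the total angle $\Psi:=\Delta\varphi(X_\theta)$ is continuous in $\theta$. It lies in a fixed coset of $2\pi\mathbb Z$, so it does not depend on $\theta$.

Fix $\theta$ with $\varrho_\theta(X_\theta)\le(\kappa+1)N$, and write $x=X_\theta$. By (8) and Lemma 2, the quantities $T$, $E$ and $\mathcal A_\theta(x)$ are $O(N)$, and $s=O(\log N)$. The polar angle of any path satisfies $|\dot\varphi|\le C(1+|v|)$. By Lemma 2(a), the segment from $x(t)$ to $y(t)$ avoids $c$ for $t\le t_0$. Lemma 4 and $T-t_0\le s$ then give
$$\Delta\varphi(x|_{[0,t_0]})=w(\theta)N+O(1+s).\tag{10}$$

Since $\int(|x-y|^2+z(x)^2)\,dt=O(N)$, there is $t_1\in[T,T+N^{1/3}]$ with
$$|x(t_1)|^2+z(x(t_1))^2=O(N^{2/3}).$$
The interval $[t_0,t_1]$ has length $O(N^{1/3})$. By the Cauchy–Schwarz inequality, the angle swept on it is $O(N^{2/3})$. Hence the tail $x|_{[t_1,\infty)}$ sweeps the angle $\Psi-w(\theta)N+O(N^{2/3})$.

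Cut the tail at a late time and join it to the origin by a segment. Return to $x(t_1)$ along a shortest arc of $\mathcal Z$ and a radial connector. This closes the tail into a loop, changing its angle by $O(1)$ and adding action $O(N^{2/3})$. By the definition of $\mu_\pm$, the tail has action at least $m_\theta(\Psi-w(\theta)N)-O(N^{2/3})$. With Lemma 2(b) and (c), this gives
$$\varrho_\theta(X_\theta)\ge m_\theta\big(\Psi-w(\theta)N\big)-CN^{2/3}.\tag{11}$$

Let $\varrho$ be the worst-case regret of $X$. We may assume $\varrho\le(\kappa+1)N$. Then, for all $\theta$ and $\theta'$,
$$\frac{\varrho+CN^{2/3}}{\mu_+(\theta)}\ge\Psi-w(\theta)N,\qquad \frac{\varrho+CN^{2/3}}{\mu_-(\theta')}\ge w(\theta')N-\Psi.$$
Adding these inequalities and maximizing gives $\varrho\ge\kappa N-CN^{2/3}$. $\square$

For example, $A(\theta)=\theta\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$ gives $H_\theta=A(\theta)-I$ and $w(\theta)=\theta$. One unknown parameter in an arbitrarily short interval therefore makes the regret unbounded. A logarithmic lower bound also holds without full actuation.

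**Corollary 1.** Consider $\dot x=A(\theta)x+gu$ in $\mathbb R^2$, with $A$ affine, scalar $u$, constant $g\ne0$, and cost (3). Suppose that every pair $(A(\theta),g)$ is stabilizable, and define $w$ from the linear-quadratic optimal closed loop. If $w$ is not constant, then $\liminf_{|x_0|\to\infty}\mathcal R(x_0)/\log|x_0|>0$, where $\mathcal R$ may be infinite.

**Proof.** Let $\Pi_\theta$ be the stabilizing Riccati solution, $H_\theta=A(\theta)-gg^\top\Pi_\theta$ and $v=u+g^\top\Pi_\theta x$. Then $\dot x=H_\theta x+gv$. After enlarging $L$, the proofs of Lemma 1, of Lemma 2(a), (b), (d), and of (10) are unchanged. Lemma 2(c) needs a new proof of $\mathcal A^*_\theta\le\beta_0^2T+C$.

Fix $\theta$ with $w(\theta)\ne0$. One of the two rays $\pm\mathbb R_{\ge0}g$ misses the closed obstacle, which is convex and does not contain $0$. For large $N$, the free trajectory crosses that ray during $[T-2\pi/|\omega|,T]$, at a point $x_1$ of bounded norm. From $x_1$, apply the constant input with $gu=-x_1/\tau$ for a short fixed time $\tau$. The state stays within $O(\tau)$ of the segment from $x_1$ to $0$ and ends within $O(\tau)$ of $0$. Then take $v=0$. For small $\tau$, this continuation is safe and has bounded action. So Lemma 2(c) holds at this $\theta$.

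Now (10) and Lemma 2(c) and (d), with $t_1=t_0$, give
$$|\Psi-w(\theta)N|\le C_\theta\big(1+\varrho_\theta(X_\theta)\big).$$
Since $w$ is continuous and not constant, it takes two distinct nonzero values. Apply the inequality at both. $\square$

### 6.2 Dimension at Least Three

Fix a unit vector $\mathbf e$. For $\vartheta\in\mathbf e^\perp$, let $\Omega(\vartheta):=\vartheta\mathbf e^\top-\mathbf e\vartheta^\top$. On $\mathcal D:=\{(\vartheta_1,\dots,\vartheta_k)\in(\mathbf e^\perp)^k:|\vartheta_j|\le\pi\}$, define
$$\alpha(\vartheta):=e^{\Omega(\vartheta_k)}\cdots e^{\Omega(\vartheta_1)}\mathbf e.$$
The next proof uses the classical cycles of broken meridians (Bott and Samelson, 1953).

**Lemma 7.** Let $n\ge3$. If $\sigma_\vartheta:[0,1]\to\mathbb S^{n-1}$, $\vartheta\in\mathcal D$, is a jointly continuous family of curves from $\alpha(\vartheta)$ to a fixed point, then some $\sigma_\vartheta$ has length at least $k\pi/2$.

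**Proof.** Let $\mathcal M$ be the product of $k$ unit spheres of $\mathbf e^\perp$. For $\zeta\in\mathcal M$ and $s\in[0,k]$, put
$$\vartheta_j(\zeta,s):=\pi\min\{1,(s-j+1)^+\}\zeta_j,\qquad \ell_\zeta(s):=\alpha(\vartheta(\zeta,s)).$$
For $0\le t\le1$,
$$\ell_\zeta(j-1+t)=(-1)^{j-1}\big(\cos(\pi t)\,\mathbf e+\sin(\pi t)\,\zeta_j\big).$$
Fix a unit vector $q\perp\mathbf e$ and put $q_j:=(-1)^{j-1}q$. With $\Delta:=\{0\le s_1\le\dots\le s_k\le k\}$, consider
$$\Xi:\mathcal M\times\Delta\to(\mathbb S^{n-1})^k,\qquad \Xi(\zeta,s_1,\dots,s_k):=\big(\ell_\zeta(s_1),\dots,\ell_\zeta(s_k)\big).$$
Both spaces have dimension $k(n-1)$. The only preimage of $(q_1,\dots,q_k)$ is $s_j=j-\frac12$, $\zeta_j=q$, and $\Xi$ is a local diffeomorphism there. So the mod 2 degree of $\Xi$ at this point is one.

For any family of curves from $\mathbf e$ to $(-1)^k\mathbf e$, no preimage lies on $\mathcal M\times\partial\Delta$, because $q_j\ne q_{j+1}$ and $q_j\ne\pm\mathbf e$. The degree is therefore unchanged by homotopies of the family with fixed endpoints.

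The map $(s,t)\mapsto\sigma_{\vartheta(\zeta,s)}(t)$ provides such a homotopy, from $\ell_\zeta$ to $\sigma_{\vartheta(\zeta,0)}$ followed by the reverse of $\sigma_{\vartheta(\zeta,k)}$. For some $\zeta$, this concatenation thus visits $\mathbf e,q_1,\dots,q_k,\pm\mathbf e$ in order. Its length is at least $k\pi$, so one of its two halves has length at least $k\pi/2$. $\square$

**Theorem 2.** Fix $L\ge2$, $|c|$, $d$ and $K$. There is $C>0$ such that the following hold for all $n\ge3$, $p\ge1$ and $\bar\theta>0$.

- (i) If Assumptions 1 and 2 hold and $|x_0|\ge4\sqrt L\,|c|$, then $\mathcal R(x_0)\le C(1+p/n)$.
- (ii) There are a system and an initial state that satisfy the hypotheses of (i) and have $\mathcal R(x_0)\ge p/(Cn)-C$.

**Proof.** (i) Follow $y_\theta$ until $T_\theta$, and take a radial connector to a point $c+|c|\alpha_0(\theta)\in\mathcal Z$. The map $\alpha_0$ is continuous. Then follow $c+|c|\sigma_\theta$, where $\sigma_\theta$ is given by Lemma 6 for $\alpha_0$ and $o=-c/|c|$. This plan has action at most $\beta_0^2T_\theta+C(1+p/(n-2))$. Since $n-2\ge n/3$, Lemmas 2(c) and 3 give (i).

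(ii) Let $k:=\lfloor p/(n-1)\rfloor$. We may assume $k\ge1$.

*The system.* It has an unknown rotation in each of $k$ concentric shells. Regard the first $k(n-1)$ coordinates of $\theta$ as vectors $\theta^1,\dots,\theta^k\in\mathbf e^\perp$. Put $\Lambda:=\pi\sqrt k/\bar\theta$ and $r_1:=C_1\sqrt k$, where $C_1\ge2\sqrt L\,r$ is chosen below. Take smooth functions $\chi_1,\dots,\chi_k$ with compact supports in disjoint intervals of $(\log r_1,\infty)$, arranged in decreasing order, such that
$$\int\chi_j=\Lambda,\qquad|\chi_j|+|\chi_j'|\le\frac1{2\bar\theta}.$$
Let $x_0$ be a positive multiple of $\mathbf e$, with $\log|x_0|$ beyond all these supports. Set
$$b_\theta(x):=\sum_{j=1}^k\chi_j(\log|x|)\,\Omega(\theta^j)x+\varepsilon\chi_0(\rho)\sum_{i=1}^p\theta_i(\rho^+)^i\,\Omega(q)x,\qquad\rho:=\log\frac{|x|}{|x_0|}.$$
Here $q\perp\mathbf e$ is a unit vector, and $\chi_0$ is a smooth compactly supported function equal to one near $0$. The last term vanishes for $|x|\le|x_0|$. It ensures Assumption 2, because the powers of $\rho$ are linearly independent and $\Omega(q)x_0\ne0$.

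For small $\varepsilon$, the field $b_\theta$ is $\frac12$-Lipschitz, and it is orthogonal to $x$. So Assumption 1 holds with $V^0_\theta=|x|^2$, $F_\theta(x)=b_\theta(x)-x$ and $P_\theta=2I$.

For $\vartheta\in\mathcal D$, take $\theta^j=\vartheta_j/\Lambda$ and set the remaining coordinates to zero. Then $\theta\in\Theta$. Since $|y(t)|=e^{-t}|x_0|$, shell $j$ rotates the free trajectory by $e^{\Omega(\vartheta_j)}$. At $t_1:=\log(|x_0|/r_1)$, we therefore have $y_\theta(t_1)=r_1\alpha(\vartheta)$.

*The bound.* Let $X$ be a plan with worst-case regret $\varrho\le k$. By (7) and Lemma 2(c),
$$|X_\theta(t_1)-r_1\alpha(\vartheta)|\le L\sqrt{2k+C}.$$
This constant does not depend on the system, so $C_1$ can be fixed such that $L\sqrt{2k+C}+|c|\le r_1/2$ for all $k\ge1$. Then $\nu(X_\theta(t_1))$ is within angle $\pi/6$ of $\alpha(\vartheta)$.

Let $\sigma_\vartheta$ be the short arc from $\alpha(\vartheta)$ to this point, followed by the shadow of $X_\theta|_{[t_1,\infty)}$. By uniform convergence, all shadows equal $-c/|c|$ after a common time, so Lemma 7 applies. Since $T-t_1\le\log(r_1/r)$, Lemma 2(d) gives
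$$k\pi/2\le C(1+\varrho+\log k).$$
Hence every plan has worst-case regret at least $k/C-C$, after enlarging $C$. Finally, $k\ge p/n-1$. $\square$

## 7. Small-Obstacle Study

The preceding lower bounds use distant initial states. This section fixes $x_0$ and shrinks the obstacle.

**Theorem 3.** Fix the system, $c\ne0$ and $x_0\ne c$, and let $(d,K)\to(0,0)$.

- (i) If Assumptions 1 and 2 hold and $p\le n-2$, then $\mathcal R(x_0)\to0$.
- (ii) Let $n\ge2$, $c=\mathbf e$ and $x_0=a\mathbf e$ with $a>1$. Let $b_\theta(x)=\Omega(\theta)x$ with $\theta\in\mathbf e^\perp$, so that $p=n-1$. For every sufficiently small $\bar\theta>0$,
$$\mathcal R(x_0)\to W:=\min_{t>0}D(t)>0,\qquad D(t):=\frac{2\big(1-2ae^{-t}\cos(\bar\theta t)+a^2e^{-2t}\big)}{1-e^{-2t}}.$$

**Proof.** On a compact set that avoids $c$, we have $|z(x)|\le C'K|x|$ for small $d$. Thus $\int z^2\to0$ uniformly along any fixed family that stays in such a set and decays exponentially, uniformly in $\theta$.

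(i) Put $X_\theta(t):=y_\theta(t)+te^{-t}\eta$. This family meets $c$ only if $\eta$ lies in the image of
$$(\theta,t)\mapsto e^t(c-y_\theta(t))/t,\qquad t>0.$$
That map is locally Lipschitz and $p+1<n$, so its image has measure zero. Choose an arbitrarily small $\eta$ outside the image. Then $X$ is a plan for small $d$, and $E=O(|\eta|^2)$ uniformly in $\theta$. Since $\mathcal A^*_\theta\ge0$, Lemma 3 gives (i).

(ii) Here $F_\theta(x)=(\Omega(\theta)-I)x$, and
$$|c-y_\theta(t)|^2=1-2ae^{-t}\cos(|\theta|t)+a^2e^{-2t}.$$
We have $D(t)\ge2(1-ae^{-t})^2$, while $D(\log a)\to0$ as $\bar\theta\to0$. So for small $\bar\theta$ the minimum is attained at some $t_*$, and $t_*\to\log a$. Take $\bar\theta$ so small that $\bar\theta\max\{t_*,\log a\}<\pi$. Then $W>0$, and $y_\theta(t)=c$ only at $(\theta,t)=(0,\log a)$. The derivative of $y$ there is $(\theta',t')\mapsto(\log a)\theta'-t'\mathbf e$, which is invertible.

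*Lower bound.* Variation of constants and the Cauchy–Schwarz inequality give
$$|X_\theta(t)-y_\theta(t)|^2\le\tfrac12(1-e^{-2t})E.$$
Suppose that a plan has $E<W$ for all $\theta\in\partial\Theta$. For these $\theta$ and all $t$, we then have $|X_\theta-y_\theta|<|c-y_\theta|$. Choose $t_2>\log a$ such that $|X_\theta(t_2)|<1$ on $\Theta$. The straight-line homotopy from $y$ to $X$ avoids $c$ on the boundary of $\Theta\times[0,t_2]$. Since $y$ has degree $\pm1$ at $c$, the plan meets $c$, a contradiction.

So $E\ge W$ at some $\theta\in\partial\Theta$. The free trajectories with $\theta\in\partial\Theta$ avoid $c$, so $\mathcal A^*_\theta\to0$ uniformly on $\partial\Theta$. Hence $\liminf\mathcal R(x_0)\ge W$.

*Upper bound.* Take a unit vector $c'\ne c$ near $c$. On $[0,t_*]$, put
$$X_\theta(t):=e^{t\Omega(\theta)}\,\frac{\sinh(t_*-t)\,x_0+\sinh(t)\,e^{-t_*\Omega(\theta)}c'}{\sinh t_*},$$
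and take $v=0$ afterwards. Direct integration gives
$$E=\frac{2|c'-y_\theta(t_*)|^2}{1-e^{-2t_*}}.$$
Since $\bar\theta t_*<\pi$, this is at most $W+o(1)$ as $c'\to c$, uniformly in $\theta$.

As $\bar\theta\to0$ and $c'\to c$, the fraction defining $X_\theta$ approaches $e^{-t}x_0$ in $C^1$. So for small $\bar\theta$ and $c'$ near $c$, the norm $|X_\theta|$ is strictly decreasing. Each path meets the unit sphere only at $c'$, and therefore avoids $c$. For small $d$ the family is a plan, and Lemma 3 gives $\limsup\mathcal R(x_0)\le W$. $\square$

### 7.1 Discussion

The planar loss is not confined to exceptional parameters. If $w$ is not constant, choose two open subsets of $\Theta$ that $w$ maps into disjoint closed intervals. By (11), every admissible controller has regret at least a constant times $\log|x_0|$ throughout one of them, for large $|x_0|$. The average regret over $\Theta$ thus also grows at least logarithmically.

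The lower bounds of Theorems 1 and 2 persist if uniform convergence is weakened to ultimate boundedness in $\{|x|\le\delta\}$, uniformly in $\theta$. A final segment to the origin then produces a plan at bounded extra cost. The proofs do use uniformity in $\theta$, which prevents laps from being postponed indefinitely.

These results do not contradict the local theorem of Satharasi et al. (2026). They limit its extension to any actor–critic design whose closed loop is continuous in $\theta$. Data-dependent logic, including replacement of history-stack entries, may break continuity and is then outside their scope. Remark 2 shows that one discrete choice of route is enough to remove the loss.

## 8. Conclusion

Under Assumptions 1 and 2, the minimax regret of admissible BaS control is caused by continuity alone. It has an exact logarithmic rate for planar linear systems and worst-case order $p/n$ in higher dimensions. It can survive the disappearance of the obstacle once $p=n-1$.

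The analysis is limited to noise-free measurements, unbounded inputs, and one spherical obstacle with the inverse barrier. The upper bounds need full actuation, and the systems in Theorem 2(ii) are constructed worst cases. The regret is additive, so in Theorem 1 it is small relative to the total cost. Matching upper bounds for underactuated systems and the case of several obstacles remain open.
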